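# A Short Proof That Tensor Partial Least Squares Recovers the Envelope Under Separable Covariance

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zhang and Li (2017) studied a tensor partial least-squares (PLS) algorithm in a linear model with a positive definite, separable predictor covariance. Their main theorem says that, in each mode, the population algorithm gains one dimension per step until it spans the predictor envelope. It then stays there, with the understanding that no direction is added once the deflated cross covariance is zero. This article derives the theorem from one inclusion between subspaces and a dimension count. The proof uses no envelope coordinates, no spectral or Krylov description of the envelope, and no earlier theorem on PLS. It covers all tensor orders, response dimensions, and choices among tied maximizers. Their consistency theorem is also reproved, for fixed dimensions and $\sqrt n$-consistent covariance estimators, with no eigenvalue gap condition.

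**KEYWORDS** Dimension reduction; Envelope; Invariant subspace; Multidimensional array; Partial least squares

## 1. Introduction

Regression on an image or another multidimensional array often involves far more coefficients than observations. Partial least squares (PLS) meets this difficulty by replacing the predictor with a few linear combinations, extracted one at a time. Since the method is defined by an algorithm, it takes a theorem to say what those combinations estimate.

For a vector predictor and a scalar response, Helland (1988) described the PLS subspaces through a Krylov sequence. Cook, Helland, and Su (2013) allowed a multivariate response. They showed that the SIMPLS algorithm of de Jong (1993) targets an *envelope* in the sense of Cook, Li, and Chiaromonte (2010): the smallest invariant subspace of the predictor covariance that contains the regression coefficients. Zhang and Li (2017) introduced a tensor algorithm, identified its population target in their Theorem 3.1, and gave its $\sqrt n$-consistency in their Theorem 3.2.

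In this article, I first give a short proof of the population theorem, under the same linear model and separable covariance, and with the stopping convention made explicit. In a given mode, let $\Sigma$ be the covariance factor, $\mathcal B$ the span of the coefficients, and $\mathcal W^{(s)}$ the span of the first $s$ weight vectors. The proof rests on the inclusion
$$w_s\in\Sigma\bigl(\mathcal B+\mathcal W^{(s-1)}\bigr).$$
While the algorithm runs, this inclusion keeps the weights inside the envelope. When it stops, the same inclusion reads $\mathcal W\subseteq\Sigma\mathcal W$, and equality follows by counting dimensions. I then perturb the inclusion to prove the consistency theorem.

The argument is related to several earlier lines of work. First, both theorems belong to Zhang and Li (2017), and their vector versions to Cook, Helland, and Su (2013), which is the closest predecessor. See also Cook (2018) and Cook and Forzani (2021). Second, showing by induction that successive directions stay in the envelope is an established strategy. It also underlies the one-direction algorithm of Cook and Zhang (2016). Finally, the closing step is an analog of the classical fact that a Krylov iteration breaks down at an invariant subspace (Saad 2003, chap. 6). Section 4 describes what is simplified and the limits of that comparison.

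Tensor notation follows Kolda and Bader (2009). Thus $B_{(k)}$ is the matrix whose columns are the mode-$k$ fibers of $B$, and $[\![B;G_1,\dots,G_{m+1}]\!]$ is the tensor obtained by applying $G_k$ to the mode-$k$ fibers for each $k$. The column space of $A$ is $\operatorname{span}(A)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm.

Section 2 recalls the algorithm, and Section 3 states the model and the theorems. Sections 4 and 5 contain the comparison and a discussion. Complete proofs follow in the supplement, where Section S.1 alone proves the main theorem.

## 2. Tensor PLS Algorithm

### 2.1 The Vector Iteration

The following SIMPLS iteration is applied to each mode. Its input is a symmetric positive definite $p\times p$ matrix $\Sigma$ and a matrix $A$ with $p$ rows.

> **Algorithm 1** The iteration for $(\Sigma,A)$
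>
> [0] Set $\mathcal W^{(0)}=\{0\}$ and $Q_0=I_p$.
>
> **for** $s=1,\dots,p$ **do**
>
> [1] If $Q_{s-1}A\ne0$, let $w_s$ be any unit vector maximizing $\|A^{\mathsf T}Q_{s-1}w\|$. Otherwise let $w_s=0$.
>
> [2] Set $\mathcal W^{(s)}=\operatorname{span}(w_1,\dots,w_s)$.
>
> [3] Let $Q_s$ be the orthogonal projection onto $(\Sigma\mathcal W^{(s)})^\perp$.
>
> **end for**

A *run* is any sequence of choices permitted by Step 1. The convention $w_s=0$ is implicit in the theorem of Zhang and Li (2017). Without it, every unit vector would maximize the zero objective, and the subspaces need not stabilize.

### 2.2 The Tensor Algorithm

Let $X\in\mathbb R^{p_1\times\cdots\times p_m}$ and $Y\in\mathbb R^r$ be centered, with finite second moments and cross covariance tensor $C=\operatorname{cov}(X,Y)\in\mathbb R^{p_1\times\cdots\times p_m\times r}$. The algorithm presupposes
$$\Sigma_X=\operatorname{cov}\{\operatorname{vec}(X)\}=\Sigma_m\otimes\cdots\otimes\Sigma_1,\qquad \Sigma_k>0,\qquad \Sigma_Y=\operatorname{cov}(Y)>0.\tag{1}$$
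Write $\Sigma_{-k}$ for this Kronecker product with $\Sigma_k$ omitted, taking $\Sigma_{-1}=1$ if $m=1$, and put
$$A_k=C_{(k)}\bigl(\Sigma_Y^{-1/2}\otimes\Sigma_{-k}^{-1/2}\bigr).\tag{2}$$
Tensor PLS (Zhang and Li 2017, Algorithm 4) runs Algorithm 1 on $(\Sigma_k,A_k)$ for each $k$. Call the resulting subspaces $\mathcal W_k^{(s)}$.

The sample version substitutes estimators $\widehat\Sigma_k,\widehat\Sigma_Y,\widehat C$ and produces subspaces $\widehat{\mathcal W}_k^{(s)}$. Given working dimensions $d_k\le p_k$, let $\widehat W_k$ be a basis matrix of $\widehat{\mathcal W}_k^{(d_k)}$. The coefficient estimator is
$$\widehat B_{\rm PLS}=[\![\widehat C;\widehat H_1,\dots,\widehat H_m,I_r]\!],\qquad \widehat H_k=\widehat W_k\bigl(\widehat W_k^{\mathsf T}\widehat\Sigma_k\widehat W_k\bigr)^{-1}\widehat W_k^{\mathsf T},\tag{3}$$
with $\widehat H_k=0$ for a zero subspace. This is their Equation (5), with the sample cross covariance of the latent tensor written out as $[\![\widehat C;\widehat W_1^{\mathsf T},\dots,\widehat W_m^{\mathsf T},I_r]\!]$.

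## 3. Tensor PLS Population Model

### 3.1 The Model and Its Envelopes

The tensor linear model is
$$Y=B_{(m+1)}\operatorname{vec}(X)+\varepsilon,\tag{4}$$
where $B\in\mathbb R^{p_1\times\cdots\times p_m\times r}$ and $\varepsilon$ is uncorrelated with $X$. This includes the case of independent errors.

A subspace *reduces* a matrix if both it and its orthogonal complement are invariant. For a symmetric matrix, invariance of the subspace implies invariance of the complement.

**Definition 3.1** (Cook, Li, and Chiaromonte 2010; Zhang and Li 2017). The envelope $\mathcal E_k=\mathcal E_{\Sigma_k}(B_{(k)})$ is the intersection of the subspaces that reduce $\Sigma_k$ and contain $\operatorname{span}(B_{(k)})$. Its dimension is $u_k$.

Intersections of invariant subspaces are invariant. Hence $\mathcal E_k$ is the smallest $\Sigma_k$-invariant subspace containing $\operatorname{span}(B_{(k)})$. No other fact about envelopes is needed.

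### 3.2 Population Interpretation

The main theorem identifies the subspaces that the algorithm produces.

**Theorem 3.1** (Zhang and Li 2017). *Assume (1) and (4). For every $k=1,\dots,m$ and every run of Algorithm 1 on $(\Sigma_k,A_k)$,*
$$\mathcal W_k^{(0)}\subsetneq\cdots\subsetneq\mathcal W_k^{(u_k)}=\mathcal E_{\Sigma_k}(B_{(k)})=\mathcal W_k^{(u_k+1)}=\cdots=\mathcal W_k^{(p_k)}.$$

The final subspace is therefore unique, although the weights need not be. For example, take $m=1$, $\Sigma_1=I_3$, $B_{(1)}=(e_1,e_2)$, and $\operatorname{cov}(\varepsilon)=I_2$, where the $e_j$ are coordinate vectors. Then $A_1=(e_1,e_2)/\sqrt2$, and every unit vector in $\operatorname{span}(e_1,e_2)$ is a valid first weight.

### 3.3 Asymptotics

In view of this example, a general consistency proof cannot rely on convergence of the individual weights. The next lemma controls only their span.

**Lemma 3.1.** *Assume (1) and (4), fix $k$, and let $P_k$ be the orthogonal projection onto $\mathcal E_k$. There are constants $\delta_0,K>0$, depending only on $(\Sigma_k,A_k)$, with the following property. If $\widehat\Sigma$ is symmetric positive definite and*
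$$\delta=\|\widehat\Sigma-\Sigma_k\|+\|\widehat A-A_k\|\le\delta_0,$$
*then, for every run on $(\widehat\Sigma,\widehat A)$, the orthogonal projection $\widehat P_k$ onto the span of the first $u_k$ weights satisfies $\|\widehat P_k-P_k\|_F\le K\delta$.*

Consistency follows from this deterministic bound.

**Theorem 3.2** (Zhang and Li 2017). *Assume (1) and (4), with all dimensions and parameters fixed. Suppose that $\widehat C$ and the symmetric matrices $\widehat\Sigma_Y,\widehat\Sigma_1,\dots,\widehat\Sigma_m$ are $\sqrt n$-consistent. Then, under any measurable rule for breaking ties:*

*(i) the orthogonal projection onto $\widehat{\mathcal W}_k^{(u_k)}$ equals $P_k+O_p(n^{-1/2})$ for each $k$;*

*(ii) if $d_k\ge u_k$ for all $k$, then $\widehat B_{\rm PLS}=B+O_p(n^{-1/2})$.*

Zhang and Li also assume $\sqrt n$-consistency of the $\widehat\Sigma_k$. This assumption calls for some care with scale, because the moment estimator
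$$\Bigl(n\prod_{j\ne k}p_j\Bigr)^{-1}\sum_{i=1}^nX_{i(k)}X_{i(k)}^{\mathsf T}$$
has mean $\Sigma_k\prod_{j\ne k}\{\operatorname{tr}(\Sigma_j)/p_j\}$. One can choose the factors in (1) so that $\operatorname{tr}(\Sigma_k)=p_k$ for $k\ge2$, and rescale their estimators to have the same traces. For iid data with finite fourth moments, these estimators and the sample covariances $\widehat C,\widehat\Sigma_Y$ satisfy the hypothesis by the central limit theorem.

## 4. Comparison

### 4.1 Vector Envelope PLS

Theorem 3.1 can be deduced by applying the vector theorem of Cook, Helland, and Su (2013) in each mode. That deduction leaves the difficulty inside the vector theorem, so the proof of the vector theorem is the relevant benchmark.

As I recall that proof, it takes bases $\Gamma,\Gamma_0$ of the envelope and its complement and writes $\Sigma=\Gamma\Omega\Gamma^{\mathsf T}+\Gamma_0\Omega_0\Gamma_0^{\mathsf T}$. It then analyzes the successive constrained maximizations in these coordinates. Passing from the cross covariance to the coefficients uses the further identity $\mathcal E_\Sigma(\Sigma\mathcal B)=\mathcal E_\Sigma(\mathcal B)$ of Cook, Li, and Chiaromonte (2010).

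Section S.1 needs none of these three steps, and it proves the vector theorem as the case $m=1$. Maximization is used only to place $w_s$ in the column space of $Q_{s-1}A$. A single inclusion then shows both that the algorithm cannot leave the envelope and that it cannot stop short of it.

I did not have access to the supplement of Zhang and Li (2017), or to the proofs in Cook, Helland, and Su (2013), Cook (2018), and Cook and Forzani (2021). The comparison is therefore not line by line. I know of no equally short proof, but cannot exclude that the dimension count occurs in one of these sources.

### 4.2 Krylov Subspaces

When $A$ has rank one, the PLS subspaces are Krylov subspaces (Helland 1988), and the theorem follows quickly. For general $A$, the block Krylov spaces $\operatorname{span}(A,\Sigma A,\dots,\Sigma^{s-1}A)$ still increase to the envelope (Cook, Helland, and Su 2013; see Dong, Soale, and Power 2022, sec. 3.2). However, they are no longer the subspaces that the algorithm produces. The first has dimension $\operatorname{rank}(A)$, whereas $\mathcal W^{(1)}$ is a line. For a tensor predictor this gap arises even with a scalar response, since $B_{(k)}$ can have rank greater than one. Section S.1 treats all ranks at once.

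## 5. Discussion

The proof of Theorem 3.1 uses three properties of the algorithm. Each weight lies in $\Sigma(\mathcal B+\mathcal W^{(s-1)})$, each nonzero weight enlarges the span, and the iteration stops exactly when the span contains $\mathcal B$. The population conclusion therefore survives if Step 1 picks any nonzero column of $Q_{s-1}A$, or if the standardization in (2) is omitted.

Maximization has a larger role in the sample, where it keeps the algorithm from normalizing a very small vector during the first $u_k$ steps. The constants in Lemma 3.1 come from compactness and are not explicit, so the lemma gives no rate when the dimensions grow with $n$.

## Supplementary Materials

### S.1 Proof of Theorem 3.1

Model (4) gives $\operatorname{cov}\{\operatorname{vec}(X),Y\}=\Sigma_XB_{(m+1)}^{\mathsf T}$. By (1), this says
$$C=[\![B;\Sigma_1,\dots,\Sigma_m,I_r]\!],\qquad\text{that is,}\qquad C_{(k)}=\Sigma_kB_{(k)}(I_r\otimes\Sigma_{-k}).\tag{S1}$$
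Fix $k$, drop it from the notation, and put $\mathcal B=\operatorname{span}(B_{(k)})$. The right-hand factors in (2) and (S1) are invertible, so $\operatorname{span}(A)=\Sigma\mathcal B$.

If $D=Q_{s-1}A\ne0$, the maximizer $w_s$ satisfies $DD^{\mathsf T}w_s=\|D\|^2w_s$. Thus $w_s\in\operatorname{span}(Q_{s-1}A)$, which also holds when $w_s=0$. Since $Q_{s-1}$ subtracts from each vector its component in $\Sigma\mathcal W^{(s-1)}$,
$$w_s\perp\Sigma\mathcal W^{(s-1)},\qquad w_s\in\Sigma\bigl(\mathcal B+\mathcal W^{(s-1)}\bigr).\tag{S2}$$

A nonzero $w_s$ is not in $\mathcal W^{(s-1)}$, for otherwise $w_s^{\mathsf T}\Sigma w_s=0$. Hence the dimension rises by one at each step until the first index $d\le p$ with $Q_dA=0$, and the subspaces are constant from then on. It remains to show $\mathcal W^{(d)}=\mathcal E$, which also gives $d=u$.

If $\mathcal W^{(s-1)}\subseteq\mathcal E$, then (S2) gives $w_s\in\Sigma\mathcal E\subseteq\mathcal E$. By induction, $\mathcal W^{(d)}\subseteq\mathcal E$.

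Conversely, $Q_dA=0$ means $\Sigma\mathcal B\subseteq\Sigma\mathcal W^{(d)}$, so $\mathcal B\subseteq\mathcal W^{(d)}$. Now (S2), for $s=1,\dots,d$, gives $\mathcal W^{(d)}\subseteq\Sigma\mathcal W^{(d)}$. These spaces have the same dimension, so they are equal. Thus $\mathcal W^{(d)}$ is invariant and contains $\mathcal B$, whence $\mathcal E\subseteq\mathcal W^{(d)}$. $\square$

### S.2 Proof of Lemma 3.1

Drop the index $k$, and assume $u\ge1$, since the case $u=0$ is trivial. Hats denote a run on $(\widehat\Sigma,\widehat A)$. Take $\delta_0\le\lambda_{\min}(\Sigma)/2$, so that $\widehat A$, $\widehat\Sigma$, and $\widehat\Sigma^{-1}$ are uniformly bounded. All $O(\cdot)$ constants below depend only on $(\Sigma,A)$.

The orthogonality in (S2) holds for any input, so $\widehat w_i^{\mathsf T}\widehat\Sigma\widehat w_j=0$ for $i\ne j$. Consequently, for any combination of nonzero weights,
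$$x=\sum_ja_j\widehat w_j\quad\Longrightarrow\quad a_j=\frac{\widehat w_j^{\mathsf T}\widehat\Sigma x}{\widehat w_j^{\mathsf T}\widehat\Sigma\widehat w_j}=O(\|x\|).\tag{S3}$$

*Step 1. After decreasing $\delta_0$, there is $c>0$ such that $\|\widehat Q_s\widehat A\|\ge c$ for all $s<u$ and all runs with $\delta\le\delta_0$.*

Suppose not. Take the least $s<u$ for which some sequence of inputs and runs has $\delta\to0$ and $\widehat Q_s\widehat A\to0$. By minimality, $\widehat Q_j\widehat A\ne0$ for all $j<s$ far enough along the sequence, so $\widehat w_1,\dots,\widehat w_s$ are unit vectors. Pass to a subsequence on which they converge to $w_1,\dots,w_s$. The limits are $\Sigma$-orthogonal unit vectors, and hence are linearly independent.

The map $G\mapsto G(G^{\mathsf T}G)^{-1}G^{\mathsf T}$ is continuous at matrices of full column rank. So for each $j\le s$, $\widehat Q_j$ converges to the orthogonal projection $Q_j$ onto $\{\Sigma\operatorname{span}(w_1,\dots,w_j)\}^\perp$. In particular, $Q_sA=0$. Maximality of $\widehat w_j$ means $\|\widehat A^{\mathsf T}\widehat Q_{j-1}\widehat w_j\|=\|\widehat Q_{j-1}\widehat A\|$, and in the limit
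$$\|A^{\mathsf T}Q_{j-1}w_j\|=\|Q_{j-1}A\|,\qquad 1\le j\le s.$$
Let $d\le s$ be the first index with $Q_dA=0$. Then $w_1,\dots,w_d,0,\dots,0$ is a run on $(\Sigma,A)$ whose final subspace has dimension $d<u$. This contradicts Theorem 3.1.

*Step 2. The first $u$ weights are within $O(\delta)$ of $\mathcal E$.*

Let $R=I-P$. Then $RA=0$ because $\operatorname{span}(A)=\Sigma\mathcal B\subseteq\mathcal E$, and $R\Sigma=\Sigma R$ because $\mathcal E$ reduces $\Sigma$.

For $1\le s\le u$, put $D=\widehat Q_{s-1}\widehat A$ and $z=D^{\mathsf T}\widehat w_s/\|D\|^2$. Then $\|z\|=1/\|D\|\le1/c$, and
$$\widehat w_s=Dz=\widehat Az-\widehat\Sigma x\qquad\text{for some }x\in\widehat{\mathcal W}^{(s-1)}.$$
Solving for $x$ shows that $x=O(1)$. Therefore $\widehat w_s=Az-\Sigma x+O(\delta)$, and
$$R\widehat w_s=-\Sigma Rx+O(\delta).$$
By (S3), $x$ is a combination of $\widehat w_1,\dots,\widehat w_{s-1}$ with bounded coefficients. Induction on $s$, starting from $x=0$ at $s=1$, gives $R\widehat w_s=O(\delta)$ for all $s\le u$.

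*Step 3. The projections are within $O(\delta)$ of each other.*

Applying (S3) to the columns of $\widehat P$ and using Step 2 gives $R\widehat P=O(\delta)$. By Step 1, the first $u$ weights are nonzero. They are also $\widehat\Sigma$-orthogonal, so $\widehat P$ has rank $u$. Hence
$$\|\widehat P-P\|_F^2=2u-2\operatorname{tr}(P\widehat P)=2\|R\widehat P\|_F^2=O(\delta^2).\qquad\square$$

### S.3 Proof of Theorem 3.2

With probability tending to one, the covariance estimators are positive definite. Expression (2) is smooth in its arguments there, so $\widehat A_k=A_k+O_p(n^{-1/2})$. Lemma 3.1 gives $\widehat P_k=P_k+O_p(n^{-1/2})$, which is (i).

For (ii), the matrix $\widehat\Sigma_k^{1/2}\widehat H_k\widehat\Sigma_k^{1/2}$ is an orthogonal projection, so $\|\widehat H_k\|\le\|\widehat\Sigma_k^{-1}\|=O_p(1)$. Moreover, $\widehat H_k\widehat\Sigma_k$ is the identity on $\widehat{\mathcal W}_k^{(d_k)}$, which contains $\widehat{\mathcal W}_k^{(u_k)}$. Thus $\widehat H_k\widehat\Sigma_k\widehat P_k=\widehat P_k$, and by (i),
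$$\widehat H_k\Sigma_kP_k=P_k+O_p(n^{-1/2}).$$
Every mode-$k$ fiber of $B$ lies in $\mathcal E_k$, so $B=[\![B;P_1,\dots,P_m,I_r]\!]$. Combining this with (3) and (S1),
$$\begin{aligned}\widehat B_{\rm PLS}&=[\![C;\widehat H_1,\dots,\widehat H_m,I_r]\!]+O_p(n^{-1/2})\\&=[\![B;\widehat H_1\Sigma_1P_1,\dots,\widehat H_m\Sigma_mP_m,I_r]\!]+O_p(n^{-1/2})\\&=B+O_p(n^{-1/2}).\qquad\square\end{aligned}$$
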